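# Vanishing Viscosity and Lagrange Multipliers for State Constraints That Are Active at a Shock

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a pointwise state constraint for a scalar balance law is active at a shock, the optimality conditions of Schmitt and Ulbrich contain a term that does not occur for any viscous approximation. We ask whether this term is recovered as the viscosity $\nu$ tends to zero. We consider the Cauchy problem with a strongly convex flux, switching initial data and a source independent of the state. At the final time, the observed part of the solution is assumed to be nondegenerate and not reached by centered rarefaction waves. We prove that the viscous optimality conditions converge to the hyperbolic ones. This remains true under a simultaneous Moreau-Yosida regularization with arbitrary parameter, and if the constraint is imposed on a grid of width $h=o(\nu)$. For finitely many controls and a single, strictly and transversally active shock, the optimal values differ to leading order by an explicit multiple of $\nu\log(1/\nu)$. The condition $h=o(\nu)$ is sharp. We identify the wrong optimality systems produced by coarser grids and show that, in the same single-shock setting, their nondegenerate solutions are limits of local minimizers.

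**Key words.** optimal control, scalar balance law, state constraints, vanishing viscosity, spurious minimizers

**AMS subject classifications.** 49K20, 35L65, 35B25, 49M25

## 1. Introduction

We study viscous approximations of the problem

$$\text{(P)}\qquad \min_{w\in W_{ad}} J(w):=\int_a^b\psi\big(y(\bar t,x;w),y_d(x)\big)\,dx+R(w),$$

where $y=y^0$ is the entropy solution, for $\nu=0$, of

$$y^\nu_t+f(y^\nu)_x=\nu y^\nu_{xx}+g(t,x;w)\ \text{ on }(0,\bar t]\times\mathbb R,\qquad y^\nu(0,\cdot)=u_0(\cdot;w),\tag{1}$$

subject to the state constraint

$$y(\bar t,x-;w)\le\bar y(x)\quad\text{for all }x\in[a,b].\tag{2}$$

Schmitt and Ulbrich [15] derived optimality conditions for such problems, including boundary controls, from the shift-differentiability calculus of [13, 17]. Let $x_k(w)$ be the shock positions at time $\bar t$. Let $\sigma_k$ be the left derivative of $y(\bar t,\cdot;\bar w)-\bar y$ at $\bar x_k=x_k(\bar w)$. Their conditions [15, Corollary 26, Theorem 27] provide a measure $\mu\ge0$ on the active set such that

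$$\Big(\alpha J'(\bar w)+\int_{[a,b]}\partial_wy(\bar t,x-;\bar w)\,d\mu(x)+\sum_k\kappa_k\sigma_k\,\mu(\{\bar x_k\})\,x_k'(\bar w)\Big)(w-\bar w)\ge0\quad\forall w\in W_{ad}\tag{3}$$

holds with $\alpha=\kappa_k=1$. Here $\partial_wy(\bar t,x-;\bar w)$ is the derivative of the smooth piece to the left of $x$.

For $\nu>0$ the classical theory of state constraints [3] applies, and the sum in (3) is absent. A formal passage to the limit would therefore give $\kappa_k=0$. Which value does the limit actually select? Under the assumptions of section 2 we obtain the following answers.

* The limit selects $\kappa_k=1$, also with a simultaneous Moreau-Yosida regularization (Theorem 9). When $\sigma_k>0$, the viscous constraint is active at a distance of order $\nu\log(1/\nu)$ from the shock. There the exponential tail of the shock layer has height $O(\nu)$ but slope $\sigma_k$, and this slope produces the missing term.
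* For finitely many controls and a single active shock with $\sigma_k>0$ and a positive multiplier, the error in the optimal value has the exact order $\nu\log(1/\nu)$ (Corollary 12). The state for a fixed control converges at the rate $\nu$ in $L^1(a,b)$.
* If the constraint is imposed on a grid with $h/\nu\to\rho$, then $\kappa_k$ is only confined to an explicit interval, which reduces to $\{1\}$ exactly if $\rho=0$. For $\rho>0$ every interior value of the interval is realized by local minimizers, under the hypotheses of Theorem 13. This happens although (1) is solved exactly.

The closest earlier results concern integral functionals without state constraints. Giles [7] observed that discrete adjoints can have a wrong limit unless the shock is spread over a growing number of cells. Giles and Ulbrich [8] proved convergence for a Lax-Friedrichs scheme with enlarged viscosity, and Schäfer Aguilar, Schmitt, Ulbrich and Moos [14] obtained it by modifying the end data of the adjoint. For the state itself, viscous shock layers are described in [1, 9], and $L^1$ rates in [16].

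A pointwise constraint requires different information. We need the sensitivity $\partial_wy^\nu$ up to $o(1)$ in the tail of a layer in which it is of size $1/\nu$. Theorem 4 provides this by an estimate whose error is proportional to the height of the tail. It makes no assumption on the formation and interaction of shocks before the time $\bar t$. To our knowledge, the limit of the state constraint multipliers has not been studied before.

Section 2 contains the assumptions and the structure of the entropy solution, and section 3 describes the viscous solution. Sections 4, 5 and 6 treat the multipliers, the rate and coarse grids. The maximum principle arguments behind section 3 are given in Appendix A.

## 2. The state equation

### 2.1. Assumptions and basic facts

The following assumptions are in force throughout.

**(A1)** $f\in C^5(\mathbb R)$ satisfies $f''\ge m>0$. Moreover, $\psi\in C^2(\mathbb R^2)$, $y_d\in C([a,b])\cap BV([a,b])$, $\bar y\in C^1([a,b])$ and $R\in C^1(W)$.

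**(A2)** $W_{ad}$ is a convex, compact subset of a Banach space $W$. For $w$ near $W_{ad}$ we have $u_0(x;w)=u_j(x;w)$ for $x^0_{j-1}(w)<x<x^0_j(w)$, where $-\infty=x^0_0<x_1^0<\dots<x^0_{N+1}=\infty$. The switching points $x^0_1,\dots,x^0_N$, the pieces $u_j$ and the source $g$ are $C^5$ in all arguments. The $u_j$ and $g$ vanish for $x$ outside a fixed compact interval.

Put $U_0=\int_{-\infty}^xu_0$ and $G=\int_{-\infty}^xg$. Then $y^\nu=V^\nu_x$, where $V^\nu$ is the viscosity solution of

$$V_t+f(V_x)=\nu V_{xx}+G,\qquad V(0,\cdot)=U_0.\tag{4}$$

We use the following standard facts [2, 4, 10, 11].

* $y^\nu(t,\cdot)$ is bounded in $L^\infty\cap BV$ uniformly in $\nu$, and $y^\nu(\bar t,\cdot;w)\to y(\bar t,\cdot;\bar w)$ in $L^1(a,b)$ as $(\nu,w)\to(0,\bar w)$.
* Solutions of (4) are Lipschitz functions of the initial data and of $G$ in the supremum norm, uniformly in $\nu$. For Lipschitz initial data, $|V^\nu-V^0|\le C\sqrt\nu$.
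* For $\nu,t>0$ the solution is classical and $C^1$ in $w$, and its derivatives solve the linearized equations.

NOTATION 1. We write $J^\nu$ for $J$ with $y$ replaced by $y^\nu$, and $\Phi(x)=y^\nu(\bar t,x;w)-\bar y(x)$. A statement holds *eventually* if it holds for all $(\nu,w)$ with $\nu>0$ sufficiently close to $(0,\bar w)$. The symbol $o(1)$ refers to this limit. Constants in $O(\cdot)$ do not depend on the small parameter $\varepsilon$ used below, while $C_\varepsilon$ and $O_\varepsilon(\cdot)$ may. The symbol $\partial$ stands for $\partial_t$, $\partial_x$, or a derivative in a direction $\delta w$ with $\|\delta w\|\le1$.

### 2.2. Structure of the entropy solution

With the convex conjugate $f^*$, we have for $0\le t_0<t$

$$V^0(t,x)=\min_{\xi(t)=x}\Big\{V^0(t_0,\xi(t_0))+\int_{t_0}^t f^*(\dot\xi)+G(\tau,\xi)\,d\tau\Big\}.\tag{5}$$

We recall the properties of the minimizers from [2, Chapter 6]. They are characteristics, $\dot\xi=f'(p)$, $\dot p=g(t,\xi)$, with uniformly bounded speed. Limits of minimizers are minimizers when $(t,x,w)$ varies. The minimizers for $t_0>0$ are the restrictions of those for $t_0=0$. The restriction of a minimizer to $[0,t']$, $t'<t$, is the only minimizer to its endpoint. If $\zeta=\xi(0)$ is not a switching point, then $p(0)=u_0(\zeta)$, and we denote this characteristic by $X(\cdot,\zeta)$.

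DEFINITION 2. *A minimizer to $(\bar t,x)$ is regular if its foot $\zeta$ is not a switching point and $X_\zeta(t,\zeta)>0$ on $[0,\bar t]$.*

**(ND)** For the control $\bar w$, every point of $\{\bar t\}\times[a,b]$ is reached by at most two minimizers, and these are regular. The points $a$ and $b$ are reached by only one.

Like the condition of the same name in [15], this excludes shock generation and interaction in $\{\bar t\}\times[a,b]$. In addition, it excludes minimizers that emanate from a switching point, and thus centered rarefaction waves.

The characteristics close to a regular minimizer cover a neighborhood of its graph diffeomorphically. Their cost in (5) defines a $C^4$ solution $S(t,x;w)$ of (4) with $\nu=0$, which we call its *branch*. The function $Y=S_x$ is $C^4$ as well.

Since limits of minimizers are minimizers, $V^0=S$ near every point to which the minimizer is unique. Near a point $(\bar t,\bar x_k)$ with two minimizers we have $V^0=\min(S_k^-,S_k^+)$, labeled so that $Y_k^->Y_k^+$. Both statements hold for all $w$ near $\bar w$. Hence there are finitely many shocks, the equation $S^-_k=S^+_k$ defines their $C^1$ positions $x_k(w)$, and (ND) is an open condition.

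Let $y_k^\pm$ be the values of $Y_k^\pm$ at $(\bar t,\bar x_k;\bar w)$. Evaluating at the same point, we set

$$[y]_k=y_k^--y_k^+,\quad s_k=\frac{f(y_k^-)-f(y_k^+)}{[y]_k},\quad c_k=f'(y_k^-)-s_k>0,\quad \sigma_k=(Y_k^--\bar y)_x,\quad \ell_k=\partial_wY_k^-.$$

The function $A_k(w)=Y_k^-(\bar t,x_k(w);w)-\bar y(x_k(w))$ satisfies $A_k'(\bar w)=\ell_k+\sigma_kx_k'(\bar w)$. The functional $J$ is $C^1$ near $\bar w$, with

$$J'(\bar w)=R'(\bar w)+\int_a^b\psi_y\,\partial_wy\,dx+\sum_k\big(\psi(y_k^-,y_d(\bar x_k))-\psi(y_k^+,y_d(\bar x_k))\big)x_k'(\bar w).\tag{6}$$

For feasible $\bar w$, let $\mathcal A$ be the set on which equality holds in (2). At an active shock $\sigma_k\ge0$. The constraint qualification reads as follows.

**(CQ)** There is $\tilde w\in W_{ad}$ such that $A_k'(\bar w)(\tilde w-\bar w)<0$ at all active shocks and $\partial_wy(\bar t,x;\bar w)(\tilde w-\bar w)<0$ at all other $x\in\mathcal A$.

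## 3. The viscous solution at the final time

In this section $\bar w$ satisfies (ND). We correct each branch as in [6]. Let $S_1\in C^3$ solve $\partial_tS_1+f'(Y)\partial_xS_1=Y_x$ with $S_1(0,\cdot)=0$. Put $\tilde S=S+\nu S_1$ and $\tilde Y=\tilde S_x$. Then

$$\tilde S_t+f(\tilde Y)-\nu\tilde S_{xx}-G=\nu^2r,\qquad r\text{ bounded in }C^1\text{ with respect to }(t,x,w).\tag{7}$$

LEMMA 3. *Let $\xi$ be a minimizer ending in $\{\bar t\}\times[a,b]$, with branch $S$. Let $0<t_1\le\bar t$, where $t_1<\bar t$ if $\xi$ ends in a shock. Then eventually, on a fixed neighborhood of $(t_1,\xi(t_1))$,*

$$|V^\nu-\tilde S|+|\partial V^\nu-\partial\tilde S|\le C\nu^2,\qquad |y^\nu_x-\tilde Y_x|+\|\partial_wy^\nu-\partial_w\tilde Y\|\le C\nu .$$

Now fix a shock and drop the index from $Y^\pm,S^\pm,y^\pm,[y],s,c,\sigma$. Put $I_\delta=[\bar x_k-\delta,\bar x_k+\delta]$ and

$$v=\tilde Y^--y^\nu,\qquad E=\partial_wV^\nu-\partial_w\tilde S^--x_k'(\bar w)\,v,\qquad H(v)=f(y^-)-f(y^--v)-sv .$$

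The function $H$ is strictly concave, vanishes at $0$ and $[y]$, and satisfies $H'(0)=c$.

THEOREM 4 (Shock layer with relative error). *For every $\varepsilon>0$ there is $\delta>0$ such that eventually, on $\{\bar t\}\times I_\delta$,*

$$v\ge-C_\varepsilon\nu^2,\tag{8a}$$
$$|\nu v_x-H(v)|\le\varepsilon|v|+C_\varepsilon\nu^2,\tag{8b}$$
$$\|E\|+\nu\|E_x\|\le\varepsilon|v|+C_\varepsilon\nu^2.\tag{8c}$$

*Proof.* Lemma 3 and this theorem are proved in Appendix A. □

From now on all functions are evaluated at $t=\bar t$. We put $\Psi=\tilde Y^--\bar y$, so that $\Phi=\Psi-v$. We also define

$$\kappa^-(\theta)=\frac{\theta}{e^\theta-1},\qquad\kappa^+(\theta)=\frac{\theta}{1-e^{-\theta}},$$

with $\kappa^\pm(0)=1$, $\kappa^-(\infty)=0$ and $\kappa^+(\infty)=\infty$.

COROLLARY 5 (The tail). *Let $\varepsilon$ be small, and let $\delta$ be small depending on $\varepsilon$. Eventually $|\Psi-A_k(\bar w)|\le\varepsilon^2$ and $|\Psi_x-\sigma|\le\varepsilon$ on $I_\delta$. The set $T=\{x\in I_\delta:v(x)\le\varepsilon\}$ is an interval containing $\bar x_k-\delta$, and on $T$*

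$$\nu v_x=(c+O(\varepsilon))\,v+O_\varepsilon(\nu^2),\tag{9}$$
$$\partial_wy^\nu=\ell_k+x_k'(\bar w)\,v_x+O(\varepsilon)(1+|v_x|).\tag{10}$$

*If $[x,x+h]\subset T$ and $h/\nu\to\rho<\infty$, then, with $\kappa^\pm=\kappa^\pm(c\rho)$,*

$$\frac{v(x+h)-v(x)}{h}=\Big(\frac1{\kappa^-}+O(\varepsilon)\Big)v_x(x)+o(1)=\Big(\frac1{\kappa^+}+O(\varepsilon)\Big)v_x(x+h)+o(1).\tag{11}$$

*Proof.* The bounds on $\Psi$ hold by continuity. Equation (9) follows from (8a), (8b) and $H(v)=cv+O(v^2)$. Thus $v_x>0$ wherever $v=\varepsilon$, so $T$ is an interval. It contains $\bar x_k-\delta$ by Lemma 3.

By (9), $|v|/\nu\le C|v_x|+C_\varepsilon\nu$ on $T$. Inserting this into (8c) gives (10), since $E_x=\partial_wy^\nu-\partial_w\tilde Y^--x_k'(\bar w)v_x$.

Finally, integration of (9) gives $v_x(x+\tau)=(e^{c\tau/\nu}+O(\varepsilon))v_x(x)+O_\varepsilon(\nu)$ for $0\le\tau\le h$. Averaging over $\tau$ yields (11). □

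By Lemma 3 and (8a), for every $x\in[a,b]$ and $\varepsilon>0$ we eventually have

$$\Phi\le y(\bar t,x-;\bar w)-\bar y(x)+\varepsilon\quad\text{on a fixed neighborhood of }x.\tag{12}$$

LEMMA 6. *For small $\delta$ there is eventually exactly one $\hat x\in I_\delta$ with $v(\hat x)=[y]/2$. It satisfies $|\hat x-x_k(w)|\le C\nu$. Moreover, $\|y^\nu-y\|_{L^1(a,b)}\le C\nu$, with both states taken for the control $w$.*

*Proof.* By (8a) and (8b) with a small fixed $\varepsilon$, there is $c'>0$ such that $\nu v_x\ge c'v-C\nu^2$ wherever $v\le\frac34[y]$. Put $v^+=y^\nu-\tilde Y^+$. The reflection $(x,y,f(\cdot))\mapsto(-x,-y,f(-\,\cdot))$ gives $v^+\ge-C\nu^2$, and $\nu v^+_x\le-c'v^++C\nu^2$ wherever $v^+\le\frac34[y]$.

By Lemma 3, $v=O(\nu^2)$ at the left end of $I_\delta$ and $v^+=O(\nu^2)$ at the right end. Also, $v+v^+$ is close to $[y]$. Hence $\hat x$ exists and is unique. By Gronwall's inequality, $|v|$ on the left of $\hat x$ and $|v^+|$ on its right are bounded by $Ce^{-c'|x-\hat x|/\nu}+C\nu^2$.

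So $y^\nu$ is $O(\nu)$-close in $L^1(I_\delta)$ to the function that jumps from $Y^-$ to $Y^+$ at $\hat x$. On the other hand, $\int_{I_\delta}(y^\nu-y)$ is a difference of two values of $V^\nu-V^0$, and these are $O(\nu)$ by Lemma 3. This forces $\hat x-x_k(w)=O(\nu)$. Away from the shocks Lemma 3 applies. □

The next lemma is the viscous counterpart of the convergence of linearized functionals in [8].

LEMMA 7. *$(J^\nu)'(w)\to J'(\bar w)$ in $W^*$ as $(\nu,w)\to(0,\bar w)$.*

*Proof.* Outside the intervals $I_\delta$, the integrand $\psi_y(y^\nu,y_d)\partial_wy^\nu$ converges uniformly by Lemma 3. On $I_\delta$ we have $\partial_wy^\nu=O(1)-x_k'(\bar w)y^\nu_x+E_x$.

The first term contributes $O(\delta)$. The last contributes $O(\varepsilon)$, by (8c) and an integration by parts, since $\psi_y(y^\nu,y_d)$ is bounded in $BV$. In the middle term we replace $y_d$ by $y_d(\bar x_k)$, with an error of the order of the oscillation of $y_d$ on $I_\delta$. The integrand is then an exact derivative, and the integral equals the $k$th shock term of (6) up to $O(\delta)+o(1)$. Let $\varepsilon,\delta\to0$. □

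## 4. Convergence of the optimality conditions

Put $K_0=[a,b]$, and $K_h=[a,b]\cap h\mathbb Z$ for $h>0$. We consider the problems

$$(\mathrm P_{\nu,h})\qquad\min_{w\in W_{ad}}J^\nu(w)\quad\text{subject to }\Phi\le0\text{ on }K_h,$$

$$(\mathrm P_\nu^\gamma)\qquad\min_{w\in W_{ad}}J^\nu(w)+\frac1{2\gamma}\int_a^b\Phi_+^2\,dx .$$

DEFINITION 8. *A triple $(w,\alpha,\lambda)$ consisting of $w\in W_{ad}$, $\alpha\ge0$ and a measure $\lambda\ge0$ with $\alpha+\lambda([a,b])=1$ is stationary if*

$$\Big(\alpha(J^\nu)'(w)+\int\partial_wy^\nu(\bar t,x;w)\,d\lambda(x)\Big)(\hat w-w)\ge0\quad\forall\hat w\in W_{ad}.\tag{13}$$

*For $(\mathrm P_{\nu,h})$ we also require that $w$ is feasible and that $\lambda$ is supported in $K_h\cap\{\Phi=0\}$. For $(\mathrm P^\gamma_\nu)$ we require $\lambda=\alpha\gamma^{-1}\Phi_+\,dx$.*

By the Fritz John multiplier rule, every local minimizer belongs to a stationary triple.

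THEOREM 9 (Limit of the multipliers). *Let $\bar w$ be feasible for (P) and satisfy (ND). Let $\nu_n\to0$, and let $(w_n,\alpha_n,\lambda_n)$ with $w_n\to\bar w$ be stationary*

*i) for $(\mathrm P_{\nu_n,h_n})$, where $h_n\ge0$ and $h_n/\nu_n\to\rho<\infty$, or*

*ii) for $(\mathrm P^{\gamma_n}_{\nu_n})$ with arbitrary $\gamma_n>0$, in which case we put $\rho=0$.*

*Then along a subsequence $\alpha_n\to\alpha$ and $\lambda_n\to\mu$ weak-$*$, where $\alpha+\mu([a,b])=1$ and $\operatorname{supp}\mu\subset\mathcal A$. The inequality (3) holds with*

$$\kappa^-(c_k\rho)\le\kappa_k\le\kappa^+(c_k\rho).$$

*In particular, $\kappa_k=1$ if $\rho=0$. If $\rho=0$ and (CQ) holds, then $\alpha>0$.*

*Proof.* Choose a subsequence along which $\alpha_n$ and $\lambda_n$ converge. The measures $\lambda_n$ are supported in $\{\Phi\ge0\}$. Hence (12) shows that $\operatorname{supp}\mu\subset\mathcal A$, that $\lambda_n$ eventually vanishes near inactive shocks, and that $\max\Phi_+\to0$.

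Fix an active shock, and $\varepsilon,\delta$ as in Corollary 5. Take a $C^1$ cutoff $0\le\chi\le1$ that is supported in $I_{\delta/2}$ and equals one near $\bar x_k$. On the support of $\chi\lambda_n$ we have $v\le\Psi\le\varepsilon^2$, so (9) and (10) hold there. We claim that for large $n$

$$\int\chi v_x\,d\lambda_n=\kappa_{k,n}\,\sigma_k\int\chi\,d\lambda_n+O(\varepsilon)\quad\text{with }\kappa^-(c_k\rho)\le\kappa_{k,n}\le\kappa^+(c_k\rho).\tag{14}$$

*Case $h_n=0$.* Each point of the support is an interior maximum of $\Phi$. Hence $v_x=\Psi_x=\sigma_k+O(\varepsilon)$ there.

*Case $h_n>0$.* Let $x$ be an active grid point in $I_{\delta/2}$. Since $v(x)\le\varepsilon^2$ and $h_n/\nu_n$ is bounded, (9) shows that $[x-h_n,x+h_n]\subset T$ for small $\varepsilon$. From $\Phi(x\pm h_n)\le\Phi(x)$ we get

$$\frac{v(x+h_n)-v(x)}{h_n}\ge\sigma_k-\varepsilon,\qquad\frac{v(x)-v(x-h_n)}{h_n}\le\sigma_k+\varepsilon .$$

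Now (11) gives $\kappa^-\sigma_k-C\varepsilon\le v_x(x)\le\kappa^+\sigma_k+C\varepsilon$.

*Case ii).* We have $v_x=\Psi_x-\Phi_x$ and

$$\int\chi\Phi_x\,d\lambda_n=\frac{\alpha_n}{2\gamma_n}\int\chi\,(\Phi_+^2)_x\,dx=-\frac12\int\chi'\,\Phi_+\,d\lambda_n\to0 .$$

This proves (14) in all cases. By (8a) and (9), $v_x\ge-o(1)$ on $T$, so $\int\chi|v_x|\,d\lambda_n$ is bounded independently of $\varepsilon$. Hence (10) yields

$$\int\chi\,\partial_wy^\nu\,d\lambda_n=\big(\ell_k+\kappa_{k,n}\sigma_kx_k'(\bar w)\big)\int\chi\,d\lambda_n+O(\varepsilon).$$

Away from the shocks $\partial_wy^\nu$ converges uniformly by Lemma 3. Using Lemma 7, we let first $n\to\infty$ and then $\varepsilon,\delta\to0$ in (13), each time along subsequences for which the numbers $\kappa$ converge. This gives (3).

If $\rho=0$ and $\alpha=0$, then $\mu$ is a probability measure on $\mathcal A$, and (3) with $w=\tilde w$ contradicts (CQ). □

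Such convergent sequences exist near every strict local solution that satisfies (ND) and (CQ).

PROPOSITION 10. *Let $\bar w$ be a strict local solution of (P) satisfying (ND) and (CQ), and let $\nu_n,h_n,\gamma_n\to0$. There is a closed ball $\mathcal B$ around $\bar w$ such that the minimizers over $\mathcal B$ of $(\mathrm P_{\nu_n,h_n})$ and of $(\mathrm P^{\gamma_n}_{\nu_n})$ exist for large $n$ and converge to $\bar w$.*

*Proof.* Choose $\mathcal B$ so that (ND) holds on it and $\bar w$ is the only minimizer of (P) in it. As in [15, section 3.2], map each interval between consecutive points of $\{a,x_k(w),b\}$ affinely to $[0,1]$. Then $y-\bar y$ becomes a $C^1$ function of $w$ with values in $C([0,1])$.

At active points its derivative is the functional appearing in (CQ), because $(y-\bar y)_x=0$ at interior active points other than shocks. So $w^\tau=\bar w+\tau(\tilde w-\bar w)$ satisfies (2) strictly for small $\tau>0$. By (12), applied at $w^\tau$, we have $\Phi<0$ at $w^\tau$ for large $n$.

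Hence the minimizers exist by compactness, and each cluster point $w^*$ satisfies $J(w^*)\le J(w^\tau)$. It is feasible by Lemma 3, where for $(\mathrm P^{\gamma_n}_{\nu_n})$ we use that the penalty term is bounded. Letting $\tau\to0$ gives $w^*=\bar w$. □

## 5. The rate of convergence

THEOREM 11. *Let $\bar w$ satisfy (ND) and let $\sigma_k>0$. For small $\delta$, as $(\nu,w)\to(0,\bar w)$,*

$$\max_{I_\delta}\Phi=A_k(w)-\Big(\frac{\sigma_k}{c_k}+o(1)\Big)\nu\log\frac1\nu .\tag{15}$$

*Every maximum point $x^*$ satisfies $x_k(w)-x^*=(c_k^{-1}+o(1))\,\nu\log(1/\nu)$.*

*Proof.* Choose $\delta$ so that, for $\bar w$, the function $Y^--\bar y$ is strictly increasing on $I_\delta$ and $Y^+-\bar y<A_k(\bar w)$ there. By Lemma 3, $\liminf\max_{I_\delta}\Phi\ge A_k(\bar w)$ and $x^*\to\bar x_k$. With (8a) this gives $v(x^*)\to0$.

Since $x^*$ is an interior maximum, $v_x(x^*)=\Psi_x(x^*)\to\sigma$. Hence $v(x^*)=(\sigma/c+o(1))\nu$ by (9). By (8b), $v$ increases on $[x^*,\hat x]$, and $\nu v_x=(1+o(1))H(v)$ uniformly there. Therefore

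$$\hat x-x^*=(1+o(1))\,\nu\int_{v(x^*)}^{[y]/2}\frac{du}{H(u)}=\Big(\frac1c+o(1)\Big)\nu\log\frac1\nu .$$

Lemma 6 allows us to replace $\hat x$ by $x_k(w)$. Finally,

$$\Phi(x^*)=\Psi(x^*)-v(x^*)=A_k(w)+(\sigma+o(1))(x^*-x_k(w))+O(\nu).\qquad\square$$

The remaining results concern the following situation.

**(S)** $W$ is finite-dimensional, and $\bar w$ is a feasible interior point of $W_{ad}$ satisfying (ND). The active set is a single shock, $\mathcal A=\{\bar x_k\}$, and $\sigma_k>0$.

Under (S), the constraint (2) is equivalent to $A_k(w)\le0$ for $w$ near $\bar w$.

COROLLARY 12. *Let $\bar w$ be a strict local solution of (P) satisfying (S), and let $J'(\bar w)=-\mu_kA_k'(\bar w)\ne0$ with $\mu_k>0$. Put $\tau_\nu=(\sigma_k/c_k)\,\nu\log(1/\nu)$. The minimizers $w_\nu$ of $(\mathrm P_{\nu,0})$ from Proposition 10 satisfy*

$$A_k(w_\nu)=(1+o(1))\tau_\nu,\qquad J^\nu(w_\nu)=J(\bar w)-(\mu_k+o(1))\tau_\nu .$$

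*In particular, $w_\nu$ violates (2), and $\liminf\|w_\nu-\bar w\|/\tau_\nu>0$.*

*Proof.* (CQ) holds because $A_k'(\bar w)\ne0$. The constraint is active at $w_\nu$ for small $\nu$, since otherwise Lemma 7 would give $J'(\bar w)=0$. By (12) it is active only in $I_\delta$, so (15) gives the first formula.

Choose $\delta w$ with $A_k'(\bar w)\delta w=1$, and fix $\varepsilon>0$. By (15), $\bar w+(1-\varepsilon)\tau_\nu\delta w$ is feasible for $(\mathrm P_{\nu,0})$. By the first formula, $w_\nu-(1+\varepsilon)\tau_\nu\delta w$ is feasible for (P). Since $J^\nu-J=O(\nu)$ by Lemma 6, comparison with these two controls gives

$$-(1+\varepsilon)\mu_k\tau_\nu+o(\tau_\nu)\le J^\nu(w_\nu)-J(\bar w)\le-(1-\varepsilon)\mu_k\tau_\nu+o(\tau_\nu).\qquad\square$$

## 6. Spurious minimizers on coarse grids

We now show that the interval in Theorem 9 cannot be reduced.

THEOREM 13. *Let $\nu_n,h_n\to0$ with $h_n/\nu_n\to\rho\in(0,\infty]$. Let $\bar w$ satisfy (S), let $\ell_k$ and $x_k'(\bar w)$ be linearly independent, and assume*

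$$J'(\bar w)+\mu_k\big(\ell_k+\kappa\sigma_kx_k'(\bar w)\big)=0,\qquad\mu_k>0,\quad\kappa^-(c_k\rho)<\kappa<\kappa^+(c_k\rho).\tag{16}$$

*Assume that $\bar w$ is a strict local minimizer of $J$ on $\mathcal M=\{A_k=0,\ x_k=\bar x_k\}$, which is automatic if $\dim W=2$. Then $\bar w$ is a limit of local minimizers of $(\mathrm P_{\nu_n,h_n})$. If $\kappa\ne1$, then $\bar w$ is not a local solution of (P).*

*Proof.* For $\kappa\ne1$, $J'(\bar w)$ is not a multiple of $A_k'(\bar w)\neq0$, which proves the last assertion. For the first we drop the index $n$ from $\nu$ and $h$.

Fix a small $\varepsilon\le\sigma/2$, and $\delta$ as in Corollary 5. Choose a closed ball $\mathcal B\subset W_{ad}$ around $\bar w$ on which (ND) holds, and on which Corollary 5 holds for small $\nu$. We may assume that $\bar w$ is the only minimizer of $J$ on $\mathcal M\cap\mathcal B$.

Take neighboring grid points $z$ and $z'=z+h$ that tend to $\bar x_k$. If $z'\in T$, then (9) gives

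$$v(z)\le e^{-ch/(2\nu)}v(z')+C\nu^2,\qquad\text{hence}\qquad v(z')-v(z)\ge c_0v(z')-C\nu^2\tag{17}$$

with $c_0>0$, because $\rho>0$. Let $\mathcal M_n=\{w\in\mathcal B:\Phi(z)=\Phi(z')=0\}$.

**Step 1: $\mathcal M_n$ contains points tending to $\bar w$.** By linear independence there is a $C^1$ map $(p,q)\mapsto w$, with $(0,0)\mapsto\bar w$, such that $A_k(w)=p$ and $x_k(w)=\bar x_k+q$. For small $\theta>0$ consider on $\{|p|\le3\sigma\theta,\ |q|\le\theta\}$ the continuous functions

$$F_1=\Psi(z)-\min\{v(z),\sqrt h\},\qquad F_2=\min\{\Phi(z')-\Phi(z),\ \sqrt h-v(z')\}.$$

$F_1$ converges uniformly to $(Y^--\bar y)(\bar x_k)$, which differs from $p$ by at most $2\sigma\theta$. So $F_1$ has opposite signs on the edges $p=\pm3\sigma\theta$.

On the compact edges $q=\pm\theta$, the point $\bar x_k$ is not a shock, and Lemma 3 applies. For $q=\theta$ it gives $v=O(\nu^2)$ and $v_x=O(\nu)$ near $\bar x_k$, so $F_2>0$. For $q=-\theta$ it gives $v\ge[y]/2$, so $F_2<0$. By the Poincaré-Miranda theorem, $F_1$ and $F_2$ have a common zero for large $n$.

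At this zero $v(z')\le\sqrt h$ and $v(z')-v(z)\le2\sigma h$. By (17), both $v(z)$ and $v(z')$ are $O(h)$. Hence neither minimum is attained by the term containing $\sqrt h$, and $\Phi(z)=\Phi(z')=0$. Let $\theta\to0$ slowly.

**Step 2: minimizers $w_n$ of $J^\nu$ on $\mathcal M_n$ tend to $\bar w$.** On $\mathcal M_n$ we have $v=\Psi$ at $z$ and $z'$. Thus $z'\in T$ and $\sigma h/2\le v(z')-v(z)\le2\sigma h$, and (17) gives $\Psi(z')=v(z')=O(h)$.

Let $w^*$ be a cluster point of $(w_n)$. If $x_k(w^*)\ne\bar x_k$, then by Lemma 3 either $v_x\to0$ or $v\ge[y]/2$ near $\bar x_k$. Both are impossible. Hence $x_k(w^*)=\bar x_k$, and $\Psi(z')\to0$ gives $A_k(w^*)=0$. By Step 1, $J(w^*)\le J(\bar w)$, so $w^*=\bar w$.

**Step 3: $w_n$ is feasible.** Since $w_n\to\bar w$, we may now take $\varepsilon$ arbitrarily small, and $v(z')-v(z)=(\sigma+o(1))h$. We claim that

$$v_x(z)\to\kappa^-\sigma<\sigma,\qquad v_x(z')\to\kappa^+\sigma>\sigma,\qquad\kappa^\pm=\kappa^\pm(c\rho).$$

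For $\rho<\infty$ this is (11). For $\rho=\infty$, (17) gives $v(z)=o(\nu)$, while $v(z')/\nu\to\infty$. The claim then follows from (9).

By (9), $v$ is nondecreasing on $T$ up to $O(\nu^2)$, and $\nu v_x$ is proportional to $v$ up to a factor $1+O(\varepsilon)$ and an error $O(\nu^2)$. For small $\varepsilon$ it follows that $\Phi_x=\Psi_x-v_x$ is positive in $T$ to the left of $z$ and negative in $T$ to the right of $z'$. On $I_\delta\setminus T$ we have $\Phi\le\varepsilon^2-\varepsilon<0$. Outside $I_\delta$ we have $\Phi<0$ by (12). Thus $\Phi\le0$ on $K_h$.

**Step 4: $w_n$ is a local minimizer.** By (10), at $w_n$,

$$\partial_w\Phi(z)\to\ell^-:=\ell_k+\kappa^-\sigma x_k'(\bar w),\qquad\frac{\partial_w\Phi(z')}{v_x(z')}\to\ell^+:=\frac{\ell_k}{\kappa^+\sigma}+x_k'(\bar w).$$

The functionals $\ell^\pm$ are linearly independent. By (16), $-J'(\bar w)$ is a combination of them with strictly positive coefficients.

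Complete $\ell^\pm$ to a basis of $W^*$. Near $w_n$, use $\Phi(z)$, $\Phi(z')$ and the added functionals as coordinates. By Lemma 7, the partial derivatives of $J^\nu$ with respect to the first two coordinates are negative at $w_n$ for large $n$, and hence also nearby.

For feasible $w$ near $w_n$ these two coordinates are nonpositive. Raising them to zero does not increase $J^\nu$ and leads to a point of $\mathcal M_n$. Hence $J^\nu(w)\ge J^\nu(w_n)$. □

EXAMPLE 14. Let $f(y)=y^2/2$, $g=0$, $\bar t=1$, $[a,b]=[0,2]$ and $\bar y(x)=2-x$. Take $W_{ad}=[0.1,1.9]^2$, $\psi=0$ and $R(w)=\frac12|w-(2,2)|^2$. Let $u_0=w_1$ for $x<w_2$ and $u_0=-w_1$ for $x>w_2$, cut off smoothly outside $[-10,10]$.

The shock is stationary, and (2) reads $w_1+w_2\le2$. So (P) is strictly convex, with solution $(1,1)$. By Corollary 12, the optimal value of $(\mathrm P_{\nu,0})$ near this point is $1-(1+o(1))\nu\log(1/\nu)$.

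On the line $w_1+w_2=2$ we have $\sigma=1$ and $c=w_1$, and the equation in (16) holds with $\kappa=w_1/(2-w_1)$. For every $\rho>0$, a whole segment around $(1,1)$ therefore consists of limits of local minimizers of $(\mathrm P_{\nu,h})$. For $\rho=\infty$, so does the entire line in the interior of $W_{ad}$.

REMARK 15. Godunov's scheme shows the behavior of the case $\rho=\infty$ in this example. Without the cutoff, the cell averages of $u_0$ form a steady state of the scheme. If $w_2$ lies in the cell with center $z'=z+h$, the relevant discrete constraints are $w_1\le2-z$ and $2w_1(w_2-z')/h\le2-z'$.

Where both are active, their gradients have the directions $(1,0)$ and $(O(h),1)$. For small $h$, the vector $-R'(w)$ lies strictly between them. Each such point in the interior of $W_{ad}$ is a strict local minimizer, and their number is of order $1/h$.

## 7. Conclusion and possible extensions

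Under (ND), the shock term in the optimality conditions of [15] arises from the classical conditions in the limit of vanishing viscosity. It is carried by the tail of the shock layer. This explains the rate $\nu\log(1/\nu)$ and the need to sample the constraint on a scale below $\nu$.

Our results do not cover boundary controls, sources depending on the state, or centered rarefaction waves that reach $\{\bar t\}\times[a,b]$. Apart from Remark 15, the state equation itself has not been discretized. A version of Theorem 4 for monotone schemes would be the natural next step.

## Appendix A. Proof of Lemma 3 and Theorem 4

Let $L=\partial_t+f'(y^\nu)\partial_x-\nu\partial_x^2$. For any branch put $v=\tilde Y-y^\nu$. Subtracting (7) from (4) gives

$$V_t^\nu-\tilde S_t=-\nu v_x+f(\tilde Y)-f(y^\nu)-\nu^2r .\tag{18}$$

Differentiating the two equations gives

$$L(\partial V^\nu-\partial\tilde S)=\big(f'(\tilde Y)-f'(y^\nu)\big)\partial\tilde Y-\nu^2\partial r=q\,v+O(\nu^2)\tag{19}$$

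with a bounded function $q$. The case $\partial=\partial_x$ shows that $Lv$ has the same form. By (18), so does $L(V^\nu-\tilde S)$.

Let $Q_\nu=[t-\nu,t]\times[x-\nu,x+\nu]$. The interior $W^{2,1}_p$ estimate [11], applied after rescaling both variables by $\nu$, yields

$$\nu|u_x(t,x)|\le C\big(\sup_{Q_\nu}|u|+\nu\sup_{Q_\nu}|Lu|\big).\tag{20}$$

In particular, $\nu y^\nu_x$ and hence $V^\nu_t$ are bounded for $t\ge\nu$. The derivatives $V_x^\nu$ and $\partial_wV^\nu$ are bounded by section 2.1.

**Step 1: A barrier.** Let $0\le t_0<t_1\le\bar t$. Let $\Gamma\subset\mathbb R$ be open and contain $\xi(t_0)$ for every minimizer $\xi$ to a point $(t_1,x_1)$. Here minimizers refer to $\bar w$. We construct a function $B>0$ on $[t_0,\bar t]\times\mathbb R$ such that eventually:

1. $LB\ge0$.
2. $B\le\nu^2$ on a fixed neighborhood of $(t_1,x_1)$.
3. $B\ge1$ on $\{t_0\}\times(\mathbb R\setminus\Gamma)$, and at all points reached by a minimizer with $\xi(t_0)\notin\Gamma$.

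The construction is a variant of the logarithmic transformation used for large deviations [5]. Choose a smooth $0\le\phi\le1$ that equals one outside $\Gamma$ and vanishes near the compact set of the points $\xi(t_0)$. Let $Z^\nu$ solve the equation in (4) for $t>t_0$, with

$$Z^\nu(t_0,\cdot)=V^\nu(t_0,\cdot)+\theta\big(\tfrac12-\phi\big),\qquad\theta>0.$$

Put $D=V^\nu-Z^\nu$ and $B=\exp(mD/(2\nu))$. From $f''\ge m$ we get $LD\ge\frac m2D_x^2$, so

$$LB=\frac{m}{2\nu}B\Big(LD-\frac m2D_x^2\Big)\ge0 .$$

As $(\nu,w)\to(0,\bar w)$, $D$ converges uniformly to the continuous function $V^0-Z^0$.

In (5) for the point $(t_1,x_1)$, curves starting in $\operatorname{supp}\phi$ exceed the minimum by a fixed positive amount. If $\theta$ is smaller than this amount, then $V^0-Z^0=-\theta/2$ at $(t_1,x_1)$. This gives property 2.

At the points in property 3, insert the given minimizer into formula (5) for $Z^0$. This shows $V^0-Z^0\ge\theta/2$, and property 3 follows.

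**Step 2: Comparison.** Let $Q$ be a compact region between two curves, with bottom at $t=t_0$. Suppose that $B\ge1$ on its parabolic boundary outside $\{t_0\}\times\Gamma$. Let $u$ satisfy

$$u\ge-C\ \text{ on }Q,\qquad u\ge-C\nu^2\ \text{ on }\{t_0\}\times\Gamma,\qquad Lu\ge qu-C(\nu^2+B)\ \text{ with }|q|\le C.$$

Then

$$u\ge-C'(\nu^2+B)\quad\text{on }Q.\tag{21}$$

Indeed, $U=u+Ce^{(C+1)(t-t_0)}(\nu^2+B)$ satisfies $LU\ge qU$ and is nonnegative on the parabolic boundary. The maximum principle gives $U\ge0$.

**Step 3: Proof of Lemma 3.** Take $t_0=0$ and a small open interval $\Gamma$ around $\xi(0)$. Let $t_2=t_1$ if $t_1=\bar t$, and $t_2\in(t_1,\bar t)$ otherwise. Let $Q$ be the union, up to time $t_2$, of the characteristics for $\bar w$ issuing from $\bar\Gamma$.

Since $V^0=S$ on $Q$, the two lateral curves are minimizers, and Step 2 applies. On $\{0\}\times\bar\Gamma$, the functions $v$, $V^\nu-\tilde S$ and $\partial_wV^\nu-\partial_w\tilde S$ vanish.

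Apply (21) first to $\pm v$, and then, using (19), to the other two functions with both signs. All three are $O(\nu^2+B)$ on $Q$, hence $O(\nu^2)$ near $(t_1,\xi(t_1))$. Now (20) gives the two bounds of order $\nu$, and (18) gives $V^\nu_t-\tilde S_t=O(\nu^2)$. This proves Lemma 3.

**Step 4: The tail as a barrier for the sensitivities.** We turn to Theorem 4, so $v=\tilde Y^--y^\nu$. For each $\partial$ define

$$\beta=\frac{\partial S^+-\partial S^-}{Y^--Y^+}(\bar t,\bar x_k;\bar w),\qquad E^\partial=\partial V^\nu-\partial\tilde S^--\beta v .$$

For $\partial=\partial_t$ we have $\beta=s$. For a direction $\delta w$, differentiating $S^-=S^+$ along $x_k(w)$ gives $\beta=x_k'(\bar w)\delta w$, so $E^\partial=E\,\delta w$. By (19),

$$Lv=q_1v+O(\nu^2),\qquad LE^\partial=q_2v+O(\nu^2),\qquad|q_1|,|q_2|\le C_2,$$

on a fixed neighborhood of $(\bar t,\bar x_k)$.

Let $M$ bound the speed of the minimizers. For small $\eta>0$ put $t_0=\bar t-\eta$ and $Q=[t_0,\bar t]\times I_{3M\eta}$. Let $\xi^\pm$ be the two minimizers to $(\bar t,\bar x_k)$. Let $\Gamma^\pm\subset I_{2M\eta}$ be open intervals around $\xi^\pm(t_0)$ on which Lemma 3 holds at time $t_0$.

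Use the barrier of Step 1 for $\Gamma=\Gamma^-\cup\Gamma^+$ and the point $(\bar t,\bar x_k)$. Minimizers to the lateral boundary of $Q$ cannot start in $\Gamma$, so Step 2 applies. Constants marked with $\eta$ may depend on $\eta$.

On $\{t_0\}\times\Gamma^-$, both $v$ and $E^\partial$ are $O_\eta(\nu^2)$. On $\{t_0\}\times\Gamma^+$ we have $v\ge[y]/2$ and

$$E^\partial=\partial\tilde S^+-\partial\tilde S^--\beta(\tilde Y^--\tilde Y^+)+O_\eta(\nu^2)=O(\eta)+o(1)$$

by the choice of $\beta$. So eventually $|E^\partial|\le C_1\eta v$ there, with $C_1$ independent of $\eta$.

First, (21) applied to $v$ gives $v\ge-C_\eta(\nu^2+B)$ on $Q$. Next put $C_3=\max(C_1,2C_2)$ and

$$u_\pm=C_3(\eta+t-t_0)\,v\pm E^\partial .$$

Then $u_\pm\ge-C_\eta\nu^2$ on $\{t_0\}\times\Gamma$, and

$$Lu_\pm=\big[C_3+C_3(\eta+t-t_0)q_1\pm q_2\big]v+O(\nu^2).$$

The bracket lies in $[0,2C_3]$ if $4\eta C_2\le1$. By the lower bound on $v$, we get $Lu_\pm\ge-C_\eta(\nu^2+B)$, and (21) applies to $u_\pm$.

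Choose $\eta$ with $2C_3\eta\le\varepsilon$. On a neighborhood of $(\bar t,\bar x_k)$ in $\{t\le\bar t\}$ we obtain

$$v\ge-C_\varepsilon\nu^2,\qquad|E^\partial|\le\varepsilon|v|+C_\varepsilon\nu^2 .\tag{22}$$

This proves (8a) and the bound for $E$ in (8c).

**Step 5: The profile equation.** Combining (18) with (22) for $\partial=\partial_t$ gives

$$\nu v_x=f(\tilde Y^-)-f(\tilde Y^--v)-sv+O(\varepsilon|v|)+O_\varepsilon(\nu^2).$$

Replacing $\tilde Y^-$ by $y^-$ causes an error $O(|\tilde Y^--y^-|\,|v|)$. After shrinking the neighborhood and renaming $\varepsilon$, we obtain (8b). It holds on a whole space-time neighborhood of $(\bar t,\bar x_k)$.

**Step 6: The bound for $E_x$.** Use (8a) and (8b) on this neighborhood for $\varepsilon=1$. For a large constant $C_0$, the function $\omega=v+C_0\nu^2$ satisfies

$$\omega\ge\max(|v|,\nu^2),\qquad\nu|\omega_x|\le C\omega,\qquad|L\omega|\le C\omega .$$

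Hence $\varphi=\log\omega$ satisfies $|\varphi_x|\le C/\nu$ and $\varphi_t=\nu\varphi_{xx}+O(1/\nu)$. The mean of $\varphi$ over $[x-\nu,x+\nu]$ therefore has time derivative $O(1/\nu)$. It follows that $\varphi$ has bounded oscillation on $Q_\nu$. Thus

$$\sup_{Q_\nu}\omega\le C\,\omega(\bar t,x)$$

for the cylinder with top center $(\bar t,x)$, where $C$ is independent of $\varepsilon$.

We now apply (20) to $E^\partial$, using (22) and $|LE^\partial|\le C\omega$. This gives

$$\nu|E^\partial_x(\bar t,x)|\le C(\varepsilon+\nu)\,\omega(\bar t,x)+C_\varepsilon\nu^2 .$$

Renaming $\varepsilon$ completes the proof of (8c) and of Theorem 4. □
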